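\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\GKU}{\mathsf{U}}
\newcommand{\Fbar}{\mathsf{F}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title[Holes in KL-UOT barycenters of Gaussians]{Unrestricted KL-Unbalanced Barycenters of Gaussians: Holes in the Support and a Riccati Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the barycenter of finitely many nondegenerate Gaussians for quadratic transport with Kullback--Leibler penalties on both marginals, when every finite measure is admitted as a candidate. Although the inputs have smooth positive densities, the barycenter can vanish on a positive fraction of space. We show that this is governed by the Riccati matrices of the pairwise Gaussian problems. Call an input dominant if all pairwise optimal maps into it have eigenvalues at least one. If no input is dominant, every large ball about the origin contains a ball of proportional radius that carries no barycenter mass. This happens, for instance, for any two inputs whose covariances are distinct and have equal determinants, whatever the means, masses, weights, and penalties. If an input is strictly dominant, the holes have finite total volume and the barycenter is asymptotic to an explicit multiple of that input. The two cases cover all covariances outside a null set, and under common penalty scaling they are generically separated by one threshold. The proofs reduce the optimality system at infinity to coupled Hamilton--Jacobi inequalities.
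\end{abstract}

\maketitle

\section{Introduction}

The Wasserstein barycenter of nondegenerate Gaussian measures is Gaussian~\cite{AC}. Quadratic unbalanced optimal transport with Kullback--Leibler marginal penalties (KL-UOT) has a similar closure property for pairs: the optimal plan between two Gaussians has Gaussian marginals and is induced by an affine map~\cite{YZpair,NGK}. Building on this, Yang and Zhang~\cite{YZ} developed a theory of KL-UOT barycenters in which the candidate is required to be Gaussian. They left the unrestricted problem for future work.

A Gaussian candidate places mass everywhere. We ask whether the unrestricted minimizer shares even this property: \emph{does the KL-UOT barycenter of Gaussians have full support?}

The two extreme models suggest that it does. With hard marginal constraints the barycenter is Gaussian. With transport forbidden, pointwise minimization gives a power mean of the input densities, which is again positive and analytic. Nevertheless, the answer is negative. For the planar inputs
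\[
\N\bigl(0,\operatorname{diag}(1,1+\varepsilon)\bigr),
\qquad
\N\bigl(0,\operatorname{diag}(1+\varepsilon,1)\bigr),
\]
the support of the barycenter misses a positive fraction of the plane, for every $\varepsilon>0$ and all finite positive penalties. Holes of this size are not caused by separated means or outlying inputs. They arise when no single input can take over the whole tail, and a matrix inequality detects when this is so.

\subsection{Related work and positioning}

The general theory of entropy-transport problems is due to Liero, Mielke, and Savar\'e~\cite{LMS}. Janati et al.~\cite{Janati} solved the Gaussian problem with an entropy penalty on the coupling, and the problem without that penalty is treated in~\cite{YZpair,NGK}. The Riccati matrices in our criterion are those of~\cite{YZpair,YZ}. For centered inputs with only the input marginals relaxed, Nguyen et al.~\cite{Nguyen} show that the barycenter may be taken Gaussian. Failure of Gaussian closure for Hellinger--Kantorovich interpolation is noted in~\cite{Peyre}, with a positive Gaussian mixture as the example.

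For the closely related Hellinger--Kantorovich distance, existence, duality, and uniqueness of barycenters are studied in~\cite{FMS,CP}. The nearest precedent for our results is the discovery by Friesecke, Matthes, and Schmitzer~\cite{FMS} that barycenters of Dirac masses split into clusters, which was developed further in~\cite{BMS}. That splitting is driven by the distances between atoms relative to the transport length scale. Here the inputs are positive, may have a common mean, and may be arbitrarily close to each other.

Pairwise quadratic KL-UOT inherits the regularity theory of balanced transport~\cite{GGV}, and for Gaussian pairs the maps are affine. The holes are therefore created by the optimization over the barycenter. In the balanced setting, Santambrogio and Wang~\cite{SW} showed that displacement interpolation need not preserve convexity of supports, but no such effect occurs there for Gaussians. We are not aware of an earlier description of the support or the tail of the unrestricted KL-UOT barycenter of Gaussians.

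Our passage to first-order inequalities by a logarithmic rescaling follows a classical idea from front propagation; see Evans and Souganidis~\cite{ES}. The main work lies in the analysis of the limiting system.

\subsection{Problem and contributions}

Let $n\ge2$ and $\alpha_i=a_i\N(m_i,\Sigma_i)$ on $\R^d$, with $a_i>0$ and $\Sigma_i\succ0$. Fix weights $\lambda_i>0$ with sum one and penalties $\tau_0,\tau_1\in(0,\infty)$. For finite nonnegative measures, $\KL(\rho\mid\eta)=\int(h\log h-h+1)\,d\eta$ if $\rho=h\eta$, and $\KL(\rho\mid\eta)=\infty$ if $\rho\not\ll\eta$. Set
\[
\GKU(\alpha,\beta)=\inf_{\gamma\ge0}\Bigl\{\int|x-y|^2d\gamma+\tau_0\KL(p\mid\alpha)+\tau_1\KL(q\mid\beta)\Bigr\},
\qquad
\Fbar(\beta)=\sum_{i=1}^n\lambda_i\GKU(\alpha_i,\beta),
\]
where $p,q$ are the marginals of $\gamma$. The \emph{barycenter} $\beta$ is the minimizer of $\Fbar$ over all finite nonnegative measures, and $\Gamma=\supp\beta$. Throughout,
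\[
K_i=\Sigma_i^{-1},\qquad r_0=\frac2{\tau_0},\qquad r_1=\frac2{\tau_1},\qquad r=r_0+r_1,\qquad \theta=\frac{\tau_0}{\tau_0+\tau_1}.
\]
The linear part $L_{ij}$ of the optimal map for $\GKU(\alpha_i,\alpha_j)$ is the unique positive-definite solution of
\begin{equation}\label{eq:riccati}
LK_jL+r_1(L-I)^2+r(L-I)=K_i.
\end{equation}
This is a rearrangement of the Riccati equation solved explicitly in~\cite[Theorem~2.1]{YZ}. Note that $L_{jj}=I$. We call input $j$ \emph{dominant} if $L_{ij}\succeq I$ for all $i\ne j$, and \emph{strictly dominant} if $L_{ij}\succ I$ for all $i\neq j$. These conditions involve only the covariances and penalties. We obtain three results.

\begin{enumerate}[label=(\roman*)]
\item \emph{Macroscopic holes.} If no input is dominant, there is $c>0$ such that $B(0,R)\setminus\Gamma$ contains a ball of radius $cR$ for every large $R$ (Theorem~\ref{thm:holes}).
\item \emph{Gaussian tails under strict dominance.} If input $j$ is strictly dominant, then $\R^d\setminus\Gamma$ has finite Lebesgue measure. Moreover, $d\beta/d\alpha_j$ tends to $\lambda_j^{1/\theta}$ at infinity, in $L^1$ on unit cubes and at a Gaussian rate (Theorem~\ref{thm:tail}).
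\item \emph{A critical penalty.} These alternatives cover Lebesgue-almost all covariance tuples. When both penalties are multiplied by $\kappa$, generic covariances have a threshold $\kappa_c\in[0,\infty]$ with (i) below it and (ii) above it (Corollary~\ref{cor:critical}). We compute a finite positive threshold in an example.
\end{enumerate}
When an input is dominant but not strictly so, we obtain only a partial result, Corollary~\ref{cor:loewner}.

Section~\ref{sec:opt} derives the optimality system, and Section~\ref{sec:blow} passes to its limit at infinity. Sections~\ref{sec:holes} and~\ref{sec:tail} prove (i) and (ii). Section~\ref{sec:order} examines the dominance condition. We write $|A|$ for Lebesgue measure and $B(x,\rho)$ for an open ball. The constants $c,C>0$ depend on the data and may change between lines.

\section{Variational structure and optimality}\label{sec:opt}

\subsection{Potentials and local weights}

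The following system is the analogue of the Hellinger--Kantorovich optimality conditions in~\cite{FMS,CP}. We give a direct proof, since our potentials are unbounded and the penalties may differ.

\begin{proposition}\label{prop:opt}
The functional $\Fbar$ has a unique minimizer $\beta$. There are finite, mutually conjugate convex functions
\[
v_i(x)=\half|x|^2+f_i(x),\qquad u_i(y)=\half|y|^2-g_i(y)
\]
on $\R^d$ such that the optimal plan for $\GKU(\alpha_i,\beta)$ is induced by $\nabla v_i$ and has marginals
\begin{equation}\label{eq:marginals}
p_i=e^{r_0f_i}\alpha_i,\qquad q_i=(\nabla v_i)_\#p_i=e^{-r_1g_i}\beta.
\end{equation}
The local weights $w_i=\lambda_ie^{-r_1g_i}$ satisfy
\begin{equation}\label{eq:obstacle}
\sum_iw_i\le1\quad\text{on }\R^d,\qquad\sum_iw_i=1\quad\text{on }\Gamma.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: existence.}
For plans $\gamma_i$ with marginals $p_i,q_i$, let
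\[
\mathcal J(\beta;\gamma)=\sum_i\lambda_i\Bigl[\int|x-y|^2d\gamma_i+\tau_0\KL(p_i\mid\alpha_i)+\tau_1\KL(q_i\mid\beta)\Bigr].
\]
Recall that $\KL$ is jointly convex, one-homogeneous, and narrowly lower semicontinuous~\cite[Section~2]{LMS}. With $\bar q=\sum_i\lambda_iq_i$,
\[
\sum_i\lambda_i\KL(q_i\mid\beta)=\sum_i\lambda_i\KL(q_i\mid\bar q)+\KL(\bar q\mid\beta),
\]
so we may take $\beta=\bar q$ along a minimizing sequence. The entropy bound makes the $p_i$ bounded and tight, and the transport bound then makes the $\gamma_i$ tight. Hence $\mathcal J$ has a minimizer $(\beta;\gamma)$. The same argument with $\beta$ fixed shows that every minimizer of $\Fbar$ extends to one of $\mathcal J$.

\emph{Step 2: insertion of an atom.}
Take $y\in\R^d$, numbers $t_i\ge0$, and probability measures $\rho_i$. Replace $\beta$ by $\beta+\varepsilon\delta_y$ and $\gamma_i$ by $\gamma_i+\varepsilon t_i\rho_i\otimes\delta_y$. By subadditivity, $\KL(q_i\mid\beta)$ increases by at most $\varepsilon(t_i\log t_i-t_i+1)$.

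Suppose that $dp_i/d\alpha_i$ vanishes on a bounded set of positive measure. Let $\rho_i$ be the normalized restriction of $\alpha_i$ to that set, $t_i=1$, and $t_k=0$ for $k\ne i$. Then $\mathcal J$ changes by at most $\lambda_i\tau_0\varepsilon\log\varepsilon+O(\varepsilon)<0$, which is impossible. Thus $p_i=e^{r_0f_i}\alpha_i$ with $f_i$ finite almost everywhere.

Now let each $\rho_i$ be the normalized restriction of $\alpha_i$ to a bounded set on which $f_i$ is bounded, and put $s_i=\int(f_i(x)+\half|x-y|^2)\,d\rho_i(x)$. Minimality gives
\[
\sum_i\lambda_i\bigl[2t_is_i+\tau_1(t_i\log t_i-t_i+1)\bigr]\ge0.
\]
The choice $t_i=e^{-r_1s_i}$ yields $\sum_i\lambda_ie^{-r_1s_i}\le1$. Letting $s_i$ decrease to
\[
g_i(y):=\operatorname*{ess\,inf}_x\bigl\{f_i(x)+\half|x-y|^2\bigr\}
\]
proves the inequality in \eqref{eq:obstacle}. In particular $g_i$ is bounded below. The function $u_i(y)=\operatorname*{ess\,sup}_x\{x\cdot y-v_i(x)\}$ is therefore finite and convex. Testing on a countable dense set of $y$ shows that $v_i\ge u_i^*$ almost everywhere.

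\emph{Step 3: complementary slackness.}
Finite entropy gives $f_i\in L^1(p_i)$, and the bounds just obtained give $g_i\in L^1(q_i)$. The derivative of $t\mapsto\mathcal J(t\beta;t\gamma)$ at $t=1$ vanishes. After regrouping, this says
\[
\begin{aligned}
0={}&\sum_i\lambda_i\int\bigl(|x-y|^2+2f_i(x)-2g_i(y)\bigr)\,d\gamma_i\\
&+\tau_1\sum_i\lambda_i\KL(q_i\mid e^{-r_1g_i}\beta)+\tau_1\int\Bigl(1-\sum_iw_i\Bigr)d\beta.
\end{aligned}
\]
Every term is nonnegative, so every term vanishes. This gives $q_i=e^{-r_1g_i}\beta$ and, by continuity, the equality in \eqref{eq:obstacle}. It also gives $v_i(x)+u_i(y)=x\cdot y$ for $\gamma_i$-almost every $(x,y)$, so $v_i=u_i^*$ almost everywhere. The convex function $u_i^*$ is then finite everywhere, and we take it as the representative of $v_i$. It follows that $\gamma_i=(\operatorname{Id},\nabla v_i)_\#p_i$.

Finally, $\mathcal J$ is convex and its source entropy terms are strictly convex in $p_i$. All minimizers thus have the same $p_i$. These determine $v_i$, $\gamma_i$, and $\beta=\sum_i\lambda_iq_i$.
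\end{proof}

\subsection{Estimates on the support}

Put $b_i=r_1^{-1}\log\lambda_i$. Conjugacy and $w_i\le1$ give
\begin{equation}\label{eq:moreau}
g_i(y)=\min_x\bigl\{f_i(x)+\half|x-y|^2\bigr\},\qquad f_i\ge g_i\ge b_i.
\end{equation}
The minimum is attained exactly when $y\in\partial v_i(x)$. For such a pair,
\begin{equation}\label{eq:budget}
\bigl(f_i(x)-b_i\bigr)+\half|x-y|^2=g_i(y)-b_i=\frac1{r_1}\log\frac1{w_i(y)},
\end{equation}
and both terms on the left are nonnegative. Thus an input with large local weight moves only a short distance.

The next lemma is a version, with variable weights, of the balance estimates for Wasserstein barycenters in~\cite{AC,KP}.

\begin{lemma}\label{lem:contact}
Each $u_i$ is differentiable at every point of $\Gamma$. For $w>0$, the map $\nabla u_i$ is $w^{-1}$-Lipschitz on $\Gamma\cap\{w_i\ge w\}$. Consequently, $\beta$ is absolutely continuous.
\end{lemma}

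\begin{proof}
Let $y\in\Gamma$. Jensen's inequality with weights $w_i(y)$, applied to $\sum_iw_i(y+h)\le1$, gives
\[
\sum_iw_i(y)\bigl[u_i(y+h)-u_i(y)\bigr]\le y\cdot h+\half|h|^2\qquad(h\in\R^d).
\]
Hence $\sum_iw_i(y)x_i=y$ for every choice of $x_i\in\partial u_i(y)$, so each subdifferential is a singleton. Subtracting the linear terms and using convexity, we find
\[
u_i(y+h)\le u_i(y)+x\cdot h+\frac{|h|^2}{2w_i(y)},\qquad x=\nabla u_i(y).
\]
By conjugation, $v_i(x')\ge v_i(x)+y\cdot(x'-x)+\half w_i(y)|x'-x|^2$ for all $x'$. Take $y,y'\in\Gamma\cap\{w_i\ge w\}$ and $x'=\nabla u_i(y')$, and add the symmetric inequality. The result is $w|x-x'|^2\le(y-y')\cdot(x-x')$, which is the Lipschitz bound. If $|A|=0$, then $\nabla u_i(A\cap\Gamma)$ is null as well. Therefore $q_i(A)=0$ and $\beta(A)=0$.
\end{proof}

We also need linear growth of the maps. It follows from monotonicity and a tail bound, in the manner of~\cite{CF}.

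\begin{lemma}\label{lem:growth}
One has $|f_i(x)|+|g_i(x)|\le C(1+|x|^2)$ on $\R^d$.
\end{lemma}

\begin{proof}
The sets $\{w_k\ge1/n\}$ cover $\Gamma$. On the $k$th set $\beta\le nq_k$, and \eqref{eq:budget} bounds both $|x-y|$ and $f_k(x)$ for the matched points. Hence
\[
\beta\{|y|\ge t\}\le C\sum_k\alpha_k\{|x|\ge t-C\}\le Ce^{-ct^2}.
\]
Let $y=\nabla v_i(x)\ne0$ and $B=B(x+2y/|y|,1)$. For $x'\in B$ and $y'\in\partial v_i(x')$, monotonicity gives $3|y'|\ge y'\cdot(x'-x)\ge y\cdot(x'-x)\ge|y|$. Since $p_i\ge e^{r_0b_i}\alpha_i$ and $q_i\le\beta/\lambda_i$,
\[
ce^{-C|x|^2}\le p_i(B)\le q_i\{y':|y'|\ge|y|/3\}\le Ce^{-c|y|^2}.
\]
Thus $|\nabla v_i(x)|\le C(1+|x|)$ almost everywhere. Integration and \eqref{eq:moreau} complete the proof.
\end{proof}

\begin{corollary}
Unless the normalized inputs all coincide, $\beta$ is not Gaussian.
\end{corollary}

\begin{proof}
If $\beta$ is Gaussian, it is nondegenerate by Lemma~\ref{lem:contact}. The optimal plan between nondegenerate Gaussians has Gaussian marginals~\cite[Proposition~2.2]{YZ}, so each $q_i$ is Gaussian. Distinct Gaussian probability densities are linearly independent~\cite{YS}, and $\beta=\sum_i\lambda_iq_i$. Hence every $q_i$ is proportional to $\beta$. Then $g_i$ and $f_i$ are constant, $\nabla v_i$ is the identity, and \eqref{eq:marginals} makes $\alpha_i$ proportional to $\beta$.
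\end{proof}

\section{The large-scale limit}\label{sec:blow}

\subsection{Blow-downs and Hamilton--Jacobi inequalities}

By Lemma~\ref{lem:growth} and convexity of $u_i,v_i$, every sequence of radii tending to infinity has a subsequence $R_k$ along which
\[
R_k^{-2}f_i(R_k\,\cdot)\to\bar f_i,\qquad R_k^{-2}g_i(R_k\,\cdot)\to\bar g_i
\]
locally uniformly for all $i$. We call such a subsequence a \emph{blow-down}. Its \emph{decay rate} is the lower semicontinuous function
\[
E(y)=\sup_{\varepsilon>0}\,\liminf_{k\to\infty}\Bigl[-R_k^{-2}\log\beta\bigl(R_kB(y,\varepsilon)\bigr)\Bigr]\in[0,\infty].
\]
The corresponding rate of $\alpha_i$ is $V_i(x)=\half x^\top K_ix$. Means, masses, and weights disappear at this scale.

Passing to the limit in \eqref{eq:moreau} gives
\begin{equation}\label{eq:moreaubar}
\bar g_i(y)=\min_x\bigl\{\bar f_i(x)+\half|x-y|^2\bigr\},\qquad \bar f_i\ge\bar g_i\ge0,\qquad\bar f_i(0)=0.
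\end{equation}
The functions $\half|\cdot|^2+\bar f_i$ and $\half|\cdot|^2-\bar g_i$ are convex and conjugate. At points of differentiability we therefore have
\begin{equation}\label{eq:pair}
\bar g_i(y)=\bar f_i(x)+\half|x-y|^2\quad\text{if }y=x+\nabla\bar f_i(x)\text{ or }x=y-\nabla\bar g_i(y).
\end{equation}
The closed sets
\[
S_i:=\{\bar f_i=0\}=\{\bar g_i=0\}
\]
record where the weight $w_i$ is not exponentially small. By \eqref{eq:moreaubar} and \eqref{eq:pair},
\begin{equation}\label{eq:dist}
2\bar g_i\le\dist(\cdot,S_i)^2\quad\text{everywhere},\qquad|\nabla\bar g_i|^2\le2\bar g_i\quad\text{almost everywhere}.
\end{equation}

\begin{proposition}\label{prop:HJ}
For every blow-down and every $i$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item At all points where the respective gradients exist,
\begin{align}
E\bigl(x+\nabla\bar f_i(x)\bigr)+\frac{r_1}2|\nabla\bar f_i(x)|^2+r\bar f_i(x)&\le V_i(x),\label{eq:HJ1}\\
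V_i\bigl(y-\nabla\bar g_i(y)\bigr)+\frac{r_0}2|\nabla\bar g_i(y)|^2-r\bar g_i(y)&\le E(y).\label{eq:HJ2}
\end{align}
\item One has $E\ge V_i$ on $S_i$, with equality at points of $S_i$ where $\bar f_i$ is differentiable.
\item If $\liminf_k\dist(y,\Gamma/R_k)=0$, and in particular if $E(y)<\infty$, then $y\in S_1\cup\dots\cup S_n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $y=x+\nabla\bar f_i(x)$ and $\varepsilon>0$. Subdifferentials are upper semicontinuous under convergence of finite convex functions~\cite[Theorem~24.5]{Rock}. So there is $\delta\in(0,\varepsilon)$ such that $\partial v_i$ maps $R_kB(x,\delta)$ into $R_kB(y,\varepsilon)$ for large $k$. Thus
\[
p_i\bigl(R_kB(x,\delta)\bigr)\le q_i\bigl(R_kB(y,\varepsilon)\bigr).
\]
By \eqref{eq:marginals}, the left side is at least $\exp\{-R_k^2(V_i(x)-r_0\bar f_i(x)+o(1))\}$. The right side is at most
\[
\beta\bigl(R_kB(y,\varepsilon)\bigr)\exp\Bigl\{-R_k^2\Bigl(r_1\inf_{B(y,\varepsilon)}\bar g_i+o(1)\Bigr)\Bigr\}.
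\]
Taking logarithms, and letting $k\to\infty$ and then $\varepsilon\downarrow0$, we obtain
\[
E(y)+r_1\bar g_i(y)\le V_i(x)-r_0\bar f_i(x).
\]
In view of \eqref{eq:pair}, this is \eqref{eq:HJ1}.

If instead $x=y-\nabla\bar g_i(y)$, the same reasoning for $u_i$ gives $q_i(R_kB(y,\delta))\le p_i(R_kB(x,\varepsilon))$. Hence
\[
E(y)+r_1\sup_{B(y,\delta)}\bar g_i\ge\inf_{B(x,\varepsilon)}(V_i-r_0\bar f_i),
\]
and \eqref{eq:HJ2} follows as $\varepsilon\downarrow0$.

By \eqref{eq:dist}, $\bar g_i$ is differentiable with zero gradient at every point of $S_i$. The gradient of $\bar f_i$ also vanishes there whenever it exists. So (b) follows from (a).

For (c), choose $y_k\in\Gamma/R_k$ converging to $y$ along a subsequence. Along a further subsequence, one index $i$ has $w_i(R_ky_k)\ge1/n$. Then $g_i(R_ky_k)$ is bounded, and $\bar g_i(y)=0$.
\end{proof}

We shall repeatedly integrate inequalities that hold only almost everywhere.

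\begin{lemma}\label{lem:flow}
Let $U\subset\R^d$ be open, $h$ locally Lipschitz, $\phi$ continuous, $A$ a matrix, and $\rho\ge0$. Suppose that $Ax\cdot\nabla h+\rho h\le\phi$ almost everywhere in $U$. If $e^{-tA}x\in U$ for $0\le t\le T$, then
\[
h(x)\le e^{-\rho T}h(e^{-TA}x)+\int_0^Te^{-\rho t}\phi(e^{-tA}x)\,dt.
\]
\end{lemma}

\begin{proof}
For almost every starting point near $x$, Fubini's theorem shows that the trajectory meets the exceptional null set only for a null set of times. The chain rule gives the inequality for these starting points, and continuity extends it to $x$.
\end{proof}

\subsection{Comparison with the Gaussian endpoint}

Fix $i,j$ and write $L=L_{ij}$. Define
\[
M=K_j+r_1(I-L^{-1}),\qquad f^*(x)=\half x^\top(L-I)x,\qquad g^*(y)=\half y^\top(I-L^{-1})y.
\]
The matrix $M$ is the inverse covariance of the second marginal of the optimal plan for $\GKU(\alpha_i,\alpha_j)$, so $M\succ0$~\cite[Appendix~A]{YZ}. Consequently $ML$ and $LM$ have positive eigenvalues. Equation \eqref{eq:riccati} is equivalent to $LML=K_i-r_0(L-I)$. For $y=Lx$ we thus have
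\begin{equation}\label{eq:model}
g^*(y)=f^*(x)+\half|x-y|^2,\qquad V_j(y)+r_1g^*(y)=\half y^\top My=V_i(x)-r_0f^*(x).
\end{equation}
In particular, $f^*$ and $g^*$ satisfy \eqref{eq:HJ1} and \eqref{eq:HJ2} with equality when $E=V_j$.

\begin{lemma}[Comparison]\label{lem:comparison}
For every blow-down, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $E\ge V_j$ on $\R^d$, then $\bar f_i\le f^*$ on $\R^d$.
\item Let $W$ be open with $e^{-tLM}W\subset W$ for $t\ge0$. If $E\le V_j$ on $W$, then $\bar g_i\ge g^*$ on $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\xi\mapsto V_j(x+\xi)+\frac{r_1}2|\xi|^2$ is convex, with gradient $MLx$ at $\xi=\nabla f^*(x)$. Subtracting the equation for $f^*$ from \eqref{eq:HJ1} shows that $h=\bar f_i-f^*$ satisfies $MLx\cdot\nabla h+rh\le0$ almost everywhere. Since $e^{-TML}x\to0$ as $T\to\infty$, Lemma~\ref{lem:flow} gives $h\le0$.

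Similarly, $\xi\mapsto V_i(y-\xi)+\frac{r_0}2|\xi|^2$ is convex, with gradient $-LMy$ at $\xi=\nabla g^*(y)$. By \eqref{eq:HJ2}, $h=g^*-\bar g_i$ satisfies $LMy\cdot\nabla h+rh\le0$ almost everywhere in $W$. Lemma~\ref{lem:flow} gives $h\le0$ on $W$.
\end{proof}

\section{Holes in the absence of a dominant input}\label{sec:holes}

\subsection{Rigidity of blow-downs without holes}

If the rescaled support fills space, the sets $S_i$ cover $\R^d$. We show that regions belonging to different covariances then cannot meet. Inequality \eqref{eq:HJ2} excludes concave corners of $E$, inequality \eqref{eq:HJ1} excludes convex corners, and a global argument excludes tangential contact.

\begin{proposition}[Rigidity]\label{prop:rigid}
If a blow-down satisfies $S_1\cup\dots\cup S_n=\R^d$, then $E=V_j$ on $\R^d$ for some $j$, and input $j$ is dominant.
\end{proposition}

\begin{proof}
\emph{Step 1: the rate is continuous and piecewise quadratic.}
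We claim that
\begin{equation}\label{eq:Emax}
E(y)=\max\{V_i(y):y\in S_i\}.
\end{equation}
Proposition~\ref{prop:HJ}(b) gives the inequality $\ge$. For the converse, approach $y$ by points where every $\bar f_i$ is differentiable. A subsequence lies in one set $S_i$, and $E=V_i$ along it. Then $y\in S_i$, and $E(y)\le V_i(y)$ by lower semicontinuity. This proves \eqref{eq:Emax}. Its right side is upper semicontinuous because the $S_i$ are closed. Hence $E$ is continuous.

We now group inputs with equal covariances. For $K\in\mathcal K:=\{K_1,\dots,K_n\}$, set
\[
V_K(x)=\half x^\top Kx,\qquad S_K=\bigcup_{K_i=K}S_i,\qquad F_K=\min_{K_i=K}\bar f_i,\qquad G_K=\min_{K_i=K}\bar g_i.
\]
Almost everywhere, the gradient of a finite minimum of locally Lipschitz functions is the gradient of a function attaining the minimum. Thus \eqref{eq:dist} holds for $G_K$ and $S_K$. Moreover, \eqref{eq:HJ1}, \eqref{eq:HJ2}, and convexity of $V_K$ give, almost everywhere,
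\begin{align}
E\bigl(x+\nabla F_K(x)\bigr)&\le V_K(x),\label{eq:A}\\
Ky\cdot\nabla G_K(y)+rG_K(y)&\ge V_K(y)-E(y).\label{eq:B}
\end{align}

Let $O_K$ be the interior of $\{E=V_K\}$; these open sets are disjoint. Let $Z$ be the union of the quadrics $\{V_K=V_{K'}\}$ with $K\ne K'$. Each component of $\R^d\setminus Z$ lies in one $O_K$. By \eqref{eq:Emax}, $O_K\setminus Z\subset S_K$, and therefore $\overline{O_K}\subset S_K$.

By semialgebraic stratification~\cite[Section~9.1]{BCR}, there is a closed set $Z_0\subset Z$, a finite union of submanifolds of codimension at least two, such that $Z\setminus Z_0$ is empty or a smooth embedded hypersurface. Removing $Z_0$ does not disconnect a ball, and almost every line misses $Z_0$.

Call $z\in Z\setminus Z_0$ an \emph{interface point} if the two local sides of $Z$ at $z$ lie in different sets $O_K$ and $O_{K'}$. Let $\nu$ be the unit normal at $z$ pointing into $O_{K'}$, and put
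\[
s=\nu\cdot Kz,\qquad s'=\nu\cdot K'z.
\]
Since $V_K=V_{K'}$ along the hypersurface, $K'z-Kz=(s'-s)\nu$. Exchanging the two sides replaces $(s,s')$ by $(-s',-s)$.

\emph{Step 2: exclusion of concave corners.}
Suppose that $s>s'$ at an interface point $z$. By \eqref{eq:dist}, the functions $\xi\mapsto\rho^{-2}G_K(z+\rho\xi)$ are locally bounded and locally Lipschitz, uniformly as $\rho\downarrow0$. A subsequence converges to a function $G$ with
\begin{equation}\label{eq:Gbound}
0\le G(\xi)\le\half(\nu\cdot\xi)_+^2.
\end{equation}
Divide \eqref{eq:B} by $\rho$ and pass to the limit in distributions. This gives $Kz\cdot\nabla G\ge(s-s')(\nu\cdot\xi)_+$. Hence, for all $\xi$ and $T>0$,
\begin{equation}\label{eq:Gline}
G(\xi+TKz)-G(\xi)\ge(s-s')\int_0^T(\nu\cdot\xi+st)_+\,dt.
\end{equation}
If $s\le0$, the choice $\xi=\nu-TKz$ makes the integrand at least one. Then \eqref{eq:Gbound} gives $\half\ge(s-s')T$ for every $T$, which is impossible. So $s>0$. Taking $\xi=0$ and $T=1$ in \eqref{eq:Gline} now gives $s^2\ge(s-s')s$, that is, $s'\ge0$.

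We have shown that $s>s'$ forces $s>0$ and $s'\ge0$. The same statement for the exchanged pair $(-s',-s)$ forces $s'<0$, a contradiction. Thus $s'\ge s$ at every interface point.

\emph{Step 3: convexity and exclusion of convex corners.}
Consider a line that misses $Z_0$ and meets $Z$ in finitely many points. On it, $E$ is continuous and consists of convex quadratic pieces. By Step~2, its slope has no downward jumps. Such lines are dense, so $E$ is convex on $\R^d$. Using the supporting plane of $E$ at $x\in O_{K'}$ in \eqref{eq:A}, we obtain, for all $K,K'\in\mathcal K$,
\begin{equation}\label{eq:C}
K'x\cdot\nabla F_K(x)\le V_K(x)-V_{K'}(x)\qquad\text{almost everywhere in }O_{K'}.
\end{equation}

Suppose that $s'>s$ at an interface point $z$. Then $s'>0$ or $s<0$, and after exchanging sides we may assume $s'>0$. For small $t>0$ the curve $x(t)=e^{tK'}z$ lies in $O_{K'}$, and
\[
(V_K-V_{K'})(x(t))=(s-s')s't+O(t^2)<0.
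\]
By \eqref{eq:C} and Lemma~\ref{lem:flow}, $F_K(x(t))<F_K(z)=0$. This contradicts $F_K\ge0$.

Hence $Kz=K'z$ at every interface point. The nearby points of the hypersurface are interface points for the same pair. The kernel of $K-K'$ therefore contains a piece of hypersurface, so $K-K'$ has rank one.

\emph{Step 4: exclusion of tangential contact.}
Among the matrices with $O_K\ne\emptyset$, choose $K$ of largest trace. Suppose that $O_K\ne\R^d$, so that $\partial O_K\neq\emptyset$.

Interface points are dense in $\partial O_K$. Indeed, let $B$ be a ball centered on $\partial O_K$. The connected set $B\setminus Z_0$ meets $O_K$. It is not contained in $O_K$, since otherwise $E=V_K$ on all of $B$. So it contains a point of $\partial O_K\setminus Z_0$, and every such point is an interface point.

At such a point the matrix $K'$ on the other side differs from $K$ by a symmetric matrix of rank one, and its trace is not larger. It therefore belongs to
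\[
\mathcal K_-=\{K'\in\mathcal K:K'\preceq K,\ K'\ne K\}.
\]
The nonnegative function $F=\min_{K'\in\mathcal K_-}F_{K'}$ thus vanishes on $\partial O_K$. It also vanishes at the origin. By \eqref{eq:C},
\[
Kx\cdot\nabla F(x)\le\phi(x):=\max_{K'\in\mathcal K_-}(V_{K'}-V_K)(x)\qquad\text{almost everywhere in }O_K.
\]
Here $\phi\le0$ everywhere and $\phi<0$ off $Z$. Start from $x\in O_K\setminus Z$ and follow $e^{-tK}x$. This curve either reaches $\partial O_K$ or remains in $O_K$ and tends to the origin. In both cases Lemma~\ref{lem:flow} gives $F(x)<0$, a contradiction. Hence $E=V_K$ on $\R^d$.

\emph{Step 5: dominance.}
Choose $j$ with $K_j=K$. By Lemma~\ref{lem:comparison}(a),
\[
0\le\bar f_i(x)\le\half x^\top(L_{ij}-I)x\qquad\text{for all }x\text{ and }i.
\]
Thus $L_{ij}\succeq I$ for all $i$.
\end{proof}

\subsection{Holes at every large scale}

Define
\[
H(R)=\max_{|y|\le R}\dist(y,\Gamma).
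\]

\begin{theorem}[Macroscopic holes]\label{thm:holes}
Suppose that no input is dominant. Then there are $c,R_0>0$ such that, for every $R\ge R_0$, the set $B(0,R)\setminus\Gamma$ contains a ball of radius $cR$. In particular,
\[
\liminf_{R\to\infty}\frac{|B(0,R)\setminus\Gamma|}{|B(0,R)|}>0.
\]
\end{theorem}

\begin{proof}
Suppose that $H(\rho_k)/\rho_k\to0$ for some $\rho_k\to\infty$, and set $R_k=\sqrt{\rho_k(1+H(\rho_k))}$. Then
\[
R_k\to\infty,\qquad\rho_k/R_k\to\infty,\qquad H(\rho_k)/R_k\to0.
\]
It follows that $\dist(y,\Gamma/R_k)\to0$ for every $y\in\R^d$. Extract a blow-down from $(R_k)$. By Proposition~\ref{prop:HJ}(c), its sets $S_i$ cover $\R^d$. Proposition~\ref{prop:rigid} then yields a dominant input, contrary to the assumption.

Hence $H(R/2)\ge cR$ for some $c\in(0,\half)$ and all large $R$. A point attaining the maximum in $H(R/2)$ is the center of the required ball.
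\end{proof}

In this situation $\beta$ is not a Gaussian mixture, its density is not real analytic, and $\KL(\eta\mid\beta)=\infty$ for every nondegenerate Gaussian measure $\eta$. The last statement applies in particular to every Gaussian-restricted barycenter of~\cite{YZ}.

\section{Gaussian tails under strict dominance}\label{sec:tail}

\subsection{Identification of the blow-down}

A strictly dominant input need not have the heaviest tail in every direction; see Example~\ref{ex:critical}. We must therefore exclude the possibility that another input keeps a region for itself, shielded by surrounding holes. The argument orders directions by the Rayleigh quotient of $K_j$ and examines the first directions in which $\bar f_j$ could become positive.

\begin{proposition}\label{prop:dominant}
If input $j$ is strictly dominant, every blow-down satisfies $\bar f_j=0$ and $E=V_j$. Consequently,
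\begin{equation}\label{eq:weightdecay}
\sum_{i\ne j}w_i(y)\le Ce^{-c|y|^2}\qquad(y\in\R^d).
\end{equation}
\end{proposition}

\begin{proof}
Choose $\eta>0$ with $L_{ij}\succeq(1+\eta)I$ for all $i\ne j$. Suppose that $\bar f_j$ is not identically zero, and put
\[
\sigma=\inf\Bigl\{\frac{V_j(x)}{|x|^2}:\bar f_j(x)>0\Bigr\}>0,\qquad W_0=\{x:V_j(x)<\sigma|x|^2\}.
\]
On the open cone $W_0$, which may be empty, $\bar f_j$ vanishes. Proposition~\ref{prop:HJ}(b) gives $E=V_j$ there.

\emph{Step 1: a point held by another input.}
The larger cone $\{V_j<(1+\eta)\sigma|\cdot|^2\}$ contains a point where $\bar f_j>0$. Since $\bar f_j(0)=0$, Lemma~\ref{lem:flow} with $A=I$ shows that it also contains a differentiability point $x$ with $x\cdot\nabla\bar f_j(x)>0$.

Let $y=x+\nabla\bar f_j(x)$. Then $|y|>|x|$, and \eqref{eq:pair} gives $\bar g_j(y)>0$. By \eqref{eq:HJ1}, $E(y)\le V_j(x)<\infty$. Proposition~\ref{prop:HJ}(b),(c) now provide an index $i\ne j$ such that $y\in S_i$ and
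\begin{equation}\label{eq:chain}
V_i(y)\le E(y)\le V_j(x)<(1+\eta)\sigma|y|^2\le\sigma\,y^\top L_{ij}y.
\end{equation}

\emph{Step 2: an invariant cone.}
Take $L,M,f^*,g^*$ for this pair $(i,j)$, and set
\[
W=\bigl\{z:\half z^\top Mz<\sigma\,z^\top L^{-1}z\bigr\}.
\]
Since $L\succeq I$, we have $M\succeq K_j$ and $L^{-1}\preceq I$. Thus $W\subset W_0$.

In the variable $\xi=L^{-1/2}z$, the equation $\dot z=-LMz$ becomes $\dot\xi=-A\xi$, with the symmetric matrix $A=L^{1/2}ML^{1/2}$. The cone $W$ becomes $\{\xi^\top A\xi<2\sigma|\xi|^2\}$. Along the flow,
\[
\frac d{dt}\frac{\xi^\top A\xi}{|\xi|^2}=-2\,\frac{|A\xi|^2|\xi|^2-(\xi^\top A\xi)^2}{|\xi|^4}\le0.
\]
Hence $e^{-tLM}W\subset W$ for $t\ge0$, and Lemma~\ref{lem:comparison}(b) gives $\bar g_i\ge g^*$ on $W$.

\emph{Step 3: the contradiction.}
Put $z=Ly$. By \eqref{eq:model} and \eqref{eq:chain},
\[
\half z^\top Mz=V_i(y)-r_0f^*(y)<\sigma\,y^\top Ly=\sigma\,z^\top L^{-1}z,
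\]
so $z\in W$. As $y\in S_i$, we obtain from \eqref{eq:model} and \eqref{eq:dist}
\[
f^*(y)+\half|z-y|^2=g^*(z)\le\bar g_i(z)\le\half|z-y|^2.
\]
This is impossible, because $y\neq0$ and $L\succ I$. Therefore $\bar f_j=0$ and $E=V_j$ on $\R^d$.

\emph{Step 4: decay of the other weights.}
Lemma~\ref{lem:comparison}(b) with $W=\R^d$ now gives $\bar g_i(y)\ge\half y^\top(I-L_{ij}^{-1})y$ for every $i$ and every blow-down. Given any sequence with $|y_k|\to\infty$, apply this to a blow-down extracted from $R_k=|y_k|$. We conclude that $\liminf_{|y|\to\infty}g_i(y)/|y|^2>0$ for $i\ne j$, which proves \eqref{eq:weightdecay}.
\end{proof}

\subsection{Density asymptotics and the volume of the holes}

A blow-down cannot see holes of size $o(R)$. These are controlled by combining \eqref{eq:weightdecay} with Lemma~\ref{lem:contact}. Let $Q_z=z+[-\half,\half]^d$.

\begin{theorem}[Gaussian tail]\label{thm:tail}
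If input $j$ is strictly dominant, there are $c,C>0$ such that
\begin{equation}\label{eq:tail}
\int_{Q_z}\Bigl|\frac{d\beta}{d\alpha_j}(y)-\lambda_j^{1/\theta}\Bigr|\,dy\le Ce^{-c|z|^2}\qquad(z\in\R^d).
\end{equation}
In particular, $|Q_z\setminus\Gamma|\le Ce^{-c|z|^2}$ and $|\R^d\setminus\Gamma|<\infty$.
\end{theorem}

\begin{proof}
It suffices to consider large $|z|$. Write $T=\nabla v_j$, and let $\alpha_j(\cdot)$ denote the Lebesgue density of $\alpha_j$. For almost every $x$, the point $y=T(x)$ belongs to $\Gamma$. Since $\partial u_j$ is locally bounded, $|y|\to\infty$ as $|x|\to\infty$. For large $y\in\Gamma$, equations \eqref{eq:obstacle}, \eqref{eq:budget}, and \eqref{eq:weightdecay} give
\[
\bigl(1-w_j(y)\bigr)+|x-y|^2+|f_j(x)-b_j|+|g_j(y)-b_j|\le Ce^{-c|y|^2}.
\]
Set $\varepsilon=e^{-c'|z|^2}$ with $c'>0$ small enough. Then $w_j\ge1-\varepsilon$ on $Q_z\cap\Gamma$. Moreover, whenever $x$ or $y=T(x)$ lies in $Q_z$,
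\[
|x-y|\le\varepsilon,\qquad e^{r_0f_j(x)+r_1g_j(y)}\,\frac{\alpha_j(x)}{\alpha_j(y)}=\lambda_j^{1/\theta}\bigl(1+O(\varepsilon)\bigr).
\]
Here we used $e^{rb_j}=\lambda_j^{1/\theta}$ and the linear growth of $\nabla\log\alpha_j$. By \eqref{eq:marginals}, every Borel set $A\subset Q_z$ therefore satisfies
\[
\int_A\frac{d\beta}{d\alpha_j}\,dy=\int_A\frac{e^{r_1g_j(y)}}{\alpha_j(y)}\,dq_j(y)=\lambda_j^{1/\theta}\bigl(1+O(\varepsilon)\bigr)\,|T^{-1}(A)|.
\]

Up to a null set, $T^{-1}(A)\subset\nabla u_j(A\cap\Gamma)$. Lemma~\ref{lem:contact} gives $|T^{-1}(A)|\le(1-\varepsilon)^{-d}|A|$, so $d\beta/d\alpha_j\le\lambda_j^{1/\theta}(1+C\varepsilon)$ almost everywhere on $Q_z$. On the other hand, $T^{-1}(Q_z)$ contains almost all of the concentric cube of side $1-2\varepsilon$. The integral of $d\beta/d\alpha_j$ over $Q_z$ is thus at least $\lambda_j^{1/\theta}(1-C\varepsilon)$. These two bounds imply \eqref{eq:tail}.

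The density vanishes off $\Gamma$, so the bound on $|Q_z\setminus\Gamma|$ follows. Summing over $z\in\mathbb Z^d$ completes the proof.
\end{proof}

\section{Dominance and the critical penalty}\label{sec:order}

\subsection{Relation to matrix orders}

In the formal limit $r_0=r_1=0$, the condition $L_{ij}\succeq I$ says that the Wasserstein map from $\Sigma_i$ to $\Sigma_j$ has eigenvalues at least one. This is the near order of Dumitru and Franco~\cite{DF}. At finite penalties we have the following facts.

\begin{lemma}\label{lem:order}
Fix $i\neq j$.
\begin{enumerate}[label=(\alph*)]
\item If $\Sigma_j\succeq\Sigma_i$, then $L_{ij}\succeq I$. If $\Sigma_j\succ\Sigma_i$, then $L_{ij}\succ I$.
\item If $L_{ij}\succeq I$, then $\det\Sigma_j\ge\det\Sigma_i$, with equality only if $\Sigma_i=\Sigma_j$. If in addition the two covariances commute, then $\Sigma_j\succeq\Sigma_i$.
\item Suppose that $L_{ij}\succeq I$ and that $\Sigma_i,\Sigma_j$ have no common eigenvector with the same eigenvalue. After both penalties are strictly increased, $L_{ij}\succ I$.
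\end{enumerate}
\end{lemma}

\begin{proof}
Write $L=L_{ij}$. For symmetric $X$, set
\[
\mathcal R(X)=(I+X)K_j(I+X)+r_1X^2+rX-K_i,\qquad D=L-I-X.
\]
Expansion about the zero $L-I$ of $\mathcal R$ gives the Lyapunov equation
\begin{equation}\label{eq:lyap}
LMD+DML+rD=N,\qquad N:=D(K_j+r_1I)D-\mathcal R(X).
\end{equation}
Thus $D=\int_0^\infty e^{-rt}e^{-tLM}Ne^{-tML}\,dt$. It follows that $\mathcal R(X)\preceq0$ implies $D\succeq0$, and that $\mathcal R(X)\prec0$ implies $D\succ0$. The choice $X=0$ proves (a).

If $L\succeq I$, then \eqref{eq:riccati} gives $K_i\succeq LK_jL$. Hence $\det K_i\ge\det K_j$, and equality forces $L=I$ and $K_i=K_j$. If the covariances commute, uniqueness in \eqref{eq:riccati} shows that $L$ is diagonal in a common eigenbasis. Then $LK_jL\succeq K_j$. This proves (b).

For (c), let $\tilde L,\tilde r_1,\tilde r$ refer to the original penalties and $L,r_1,r$ to the larger ones. With $X=\tilde L-I\succeq0$,
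\[
\mathcal R(X)=-(\tilde r_1-r_1)X^2-(\tilde r-r)X\preceq0,
\]
so $N\succeq0$ and $D=L-\tilde L\succeq0$. Let $D\xi=0$. By \eqref{eq:lyap}, $\xi^\top N\xi=0$, whence $N\xi=0$, $X\xi=0$, and $L\xi=\xi$. Then $ML\xi=K_j\xi$, and \eqref{eq:lyap} gives $DK_j\xi=0$. So $\ker D$ is invariant under $K_j$. If it were nontrivial, it would contain an eigenvector $\xi$ of $K_j$, and \eqref{eq:riccati} would give $K_i\xi=K_j\xi$. This is excluded, so $L\succ\tilde L\succeq I$.
\end{proof}

The function $\det(L_{ij}-I)$ is real analytic in the covariances~\cite[Theorem~2.1]{YZ}, and by (a) it is not identically zero. For fixed penalties, Theorems~\ref{thm:holes} and~\ref{thm:tail} therefore cover all covariance tuples outside a closed Lebesgue-null set.

\begin{corollary}
If the largest value of $\det\Sigma_i$ is attained by two different covariance matrices, the conclusion of Theorem~\ref{thm:holes} holds for all means, masses, weights, and penalties. This includes every pair of distinct covariances related by a rotation.
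\end{corollary}

\begin{proof}
By Lemma~\ref{lem:order}(b), no input is dominant.
\end{proof}

\begin{corollary}\label{cor:loewner}
If some $j$ satisfies $\Sigma_j\succeq\Sigma_i$ for all $i$, then $H(R)=o(R)$. For commuting covariances the converse also holds.
\end{corollary}

\begin{proof}
Under the stated ordering, Proposition~\ref{prop:HJ}(b),(c) give $E\ge\min_iV_i=V_j$ for every blow-down. Lemma~\ref{lem:comparison}(a) with $i=j$ gives $\bar f_j=0$, so $E=V_j$ is finite everywhere. If $H(R_k)\ge cR_k$ along some $R_k\to\infty$, a subsequence of the rescaled centers of these holes would converge to a point where $E=\infty$. Thus $H(R)=o(R)$. The converse follows from Lemma~\ref{lem:order}(b) and Theorem~\ref{thm:holes}.
\end{proof}

\subsection{Common penalty scaling}

As in~\cite{YZ}, set $(\tau_0,\tau_1)=\kappa(\bar\tau_0,\bar\tau_1)$, and define
\[
\kappa_c=\inf\{\kappa>0:\text{some input is dominant}\}\in[0,\infty].
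\]

\begin{corollary}[Critical penalty]\label{cor:critical}
Suppose that no two inputs have a common covariance eigenvector with the same eigenvalue. For $\kappa<\kappa_c$ the conclusion of Theorem~\ref{thm:holes} holds, and for $\kappa>\kappa_c$ that of Theorem~\ref{thm:tail} holds. Moreover, $\kappa_c=0$ if and only if some $j$ satisfies $\Sigma_j\succeq\Sigma_i$ for all $i$.
\end{corollary}

\begin{proof}
Below $\kappa_c$ no input is dominant. Above it, Lemma~\ref{lem:order}(c) provides a strictly dominant input. If $\Sigma_j\succeq\Sigma_i$ for all $i$, then $\kappa_c=0$ by Lemma~\ref{lem:order}(a). Conversely, let $\kappa_c=0$. One index $j$ is then dominant along a sequence $\kappa\downarrow0$. By \eqref{eq:riccati},
\[
0\preceq r(L_{ij}-I)\preceq K_i,\qquad L_{ij}K_jL_{ij}\preceq K_i.
\]
Since $r\to\infty$, we get $L_{ij}\to I$ and $K_j\preceq K_i$.
\end{proof}

\begin{example}\label{ex:critical}
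Let $d=n=2$, $\tau_0=\tau_1=\kappa$, and
\[
K_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad K_2=\begin{pmatrix}11&2\\2&2\end{pmatrix}.
\]
These matrices have no common eigenvector. Since $\det K_1<\det K_2$, only input~$1$ can be dominant. At $\kappa=2$, equation \eqref{eq:riccati} reads $L(K_1+I)L=K_2+I$, with solution $L_{21}=\operatorname{diag}(2,1)$. Input~$1$ is thus dominant but not strictly so, and Lemma~\ref{lem:order}(c) shows that $\kappa_c=2$.

For arbitrary means, masses, and weights, the holes therefore occupy a positive fraction of the plane when $\kappa<2$ and have finite area when $\kappa>2$. The matrix $K_2-K_1$ is indefinite, so $\alpha_2/\alpha_1\to\infty$ along an open set of directions. For $\kappa>2$ the barycenter follows the lighter tail of $\alpha_1$ even in those directions.
\end{example}

\section{Conclusion and perspectives}

Once the Gaussian restriction is removed, the KL-UOT barycenter of Gaussians is the solution of a free boundary problem. Its behavior at infinity is still decided by the finite-dimensional pairwise Riccati matrices. Without a dominant input, the support has holes of proportional size at every large scale. With a strictly dominant input, the holes have finite volume and the tail is a known multiple of that input.

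Several questions are not settled here. We have not determined whether $H(R)=o(R)$ whenever an input is dominant but not strictly so, beyond the ordered case of Corollary~\ref{cor:loewner}. We have not shown that the blow-down is unique in the absence of dominance, which would make the support asymptotic to a proper cone. Under strict dominance, we do not know whether the complement of the support is bounded. Finally, the compactness argument gives no estimate for the radius $R_0$ in Theorem~\ref{thm:holes}. Such an estimate would show how much mass a Gaussian-restricted barycenter places where the true barycenter has none.

\end{document}
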